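# Equilibrium Counts and Computational Complexity in a Multi-Leader Multi-Follower Peak-Load-Pricing Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the peak-load-pricing game of Grimm et al., $N$ asymmetric firms choose capacities and then compete à la Cournot in $T$ scenarios with linear demand. If no firm is priced out of the market and the marginal capacity costs form a monotone map, all pure Nash equilibria are known to lie among $(N+1)(T+1)^N$ computable candidates. We keep the first assumption. In place of the second, we let unit capacity costs consist of a private part and a convex tariff at the firm's node, which includes non-monotone gas tariffs. We then compute all equilibria by enumerating numbers of constrained firms instead of sets of constrained firms. With one node, and in particular with private costs, there are at most $\binom{N+T-2}{T-1}$ equilibria, and this bound has the correct order for every fixed $T$. For affine unit costs and rational data, all equilibria can be found in polynomial time if $T$ is fixed, and in time $2^{N+T}$ times a polynomial if there is one node. In contrast, deciding existence is NP-complete even for constant unit costs, and the Exponential Time Hypothesis excludes the exponent $o(N+T)$.

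## 1. Introduction

This paper studies a two-level multi-leader multi-follower game (MLFG) in which $N$ firms first invest in capacity and then play $T$ capacity-constrained Cournot games. We ask how many Nash equilibria such a game can have and how much work is needed to find them. Throughout, equilibria are exact and in pure strategies, and prices always exceed production costs.

To our knowledge, the best available answer is due to Grimm, Nowak, Schewe, Schmidt, Schwartz, and Zöttl [5, Theorems 4.3 and 5.1]. If the marginal capacity costs form a monotone map, they prove that there are at most $(N+1)(T+1)^N$ equilibria and give an algorithm that finds all of them. It examines up to that many candidates, and its test of one candidate runs through up to $N(T+1)^N$ further cases.

We consider firms located at $V$ nodes, with $N_v$ firms at node $v$. Each firm pays a private capacity cost and a convex nodal tariff. This class contains all three cost families for which monotonicity is verified in [5]. It also contains the tariffs of the gas market case study in [5], which are not monotone. It does not contain every monotone cost structure. Our results are as follows.

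- All equilibria are obtained from at most $(\min\{N,T\}+1)\prod_v\binom{N_v+T}{T}$ systems of equations. Testing a candidate takes at most $N^2T$ univariate concave maximizations (Theorem 5.1).
- For $V=1$, which includes private costs, there are at most $\binom{N+T-2}{T-1}$ equilibria (Theorem 4.4). For $N=20$ and $T=5$, this replaces about $7.7\cdot10^{16}$ by $8855$. The order $N^{T-1}$ is attained for every fixed $T$. For $N\ge3$ and $T\ge2$, the logarithm of the bound is tight up to an absolute constant factor (Theorem 6.1).
- For affine unit costs and rational data, all equilibria can be computed in polynomial time for fixed $T$ and arbitrary $V$. For $V=1$ and arbitrary $T$, time $2^{N+T}$ times a polynomial suffices (Theorem 5.1).
- Even for constant unit costs, there can be exponentially many equilibria, and deciding existence is NP-complete. Under the Exponential Time Hypothesis (ETH), the exponent $N+T$ cannot be replaced by $o(N+T)$ (Corollary 6.3).

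Two strands of literature are closely related. The first concerns strategic capacity choice before fluctuating demand. Symmetric firms are treated in [6, 17]. Murphy and Smeers [12] show that their asymmetric duopoly has at most one equilibrium, and conjectural variations are studied in [11, 16]. Our examples show that uniqueness is far from true for many asymmetric firms.

The second strand concerns computational complexity. Carvalho et al. [2] use a variant of Subset Sum to prove that equilibrium existence is $\Sigma_2^p$-hard for games among leaders of general linear bilevel programs. Hajiaghayi and Mahdavi [7] obtain complexity thresholds for single-stage network Cournot games. Both papers use players with several variables. Here each leader chooses one number, and best responses are easy to compute.

We take the first-order conditions from [5], along with the plan of generating candidates and testing them piece by piece. Expressing strategies through aggregates is a classical device in Cournot theory; see, e.g., [13]. Our uniqueness proof adapts a type of comparison argument known from nonlinear networks [1, 14].

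Section 2 states the model. Sections 3 and 4 analyze its two levels, Section 5 gives the algorithm, and Section 6 contains the lower bounds. Section 7 concludes. The longer proofs are in the appendices.

## 2. Model Description and Main Solution Idea

In the game $\Gamma$, firms $n=1,\dots,N$ simultaneously choose capacities $x_n\ge0$. In each scenario $t=1,\dots,T$, they then choose quantities $q_{n,t}\in[0,x_n]$ to maximize $(P_t-c_n)q_{n,t}$, where $P_t=\theta_t-b\sum_lq_{l,t}$. Here $b,c_n>0$ and $0<\theta_1<\dots<\theta_T$. Each of these Cournot games has a unique equilibrium [10]. From now on, $P_t$ and $q_{n,t}$ denote its price and quantities. With weights $w_t>0$, the upper-level payoff is
$$\pi_n(x)=\sum_{t=1}^Tw_t(P_t-c_n)q_{n,t}-S_n(x)x_n .$$
By rescaling quantities, we take $b=1$. We write $\Theta_t:=\theta_t+\sum_nc_n$ and $z^+:=\max\{z,0\}$.

**Assumption 2.1.** $\Theta_1>(N+1)\max_nc_n$.

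This says that all prices exceed all production costs for every $x\ge0$, which is Assumption 4.1 of [5].

**Assumption 2.2.** The firms are partitioned into nodes $\mathcal N_1,\dots,\mathcal N_V$ of sizes $N_v$, and
$$S_n(x)=\kappa_n(x_n)+\rho_v(X_v)\quad\text{for }n\in\mathcal N_v,\qquad X_v:=\sum_{l\in\mathcal N_v}x_l .$$
The functions $\kappa_n,\rho_v:[0,\infty)\to[0,\infty)$ are continuously differentiable and nondecreasing, with $\kappa_n(0)+\rho_v(0)>0$. The functions $\rho_v$ and $\xi\mapsto\xi\kappa_n(\xi)$ are convex.

Both assumptions hold throughout. We extend $\rho_v$ to negative arguments by its tangent at $0$. The marginal capacity cost of $n\in\mathcal N_v$ is $\mu_n(x_n,X_v)>0$, where
$$\mu_n(\xi,X):=\kappa_n(\xi)+\xi\kappa_n'(\xi)+\rho_v(X)+\xi\rho_v'(X)$$
is continuous and nondecreasing in both arguments.

Costs are *private* if all $\rho_v$ vanish; in this case we take $V=1$. They are *affine* if $S_n(x)=k_n+s_nx_n+\beta_vX_v$ with $k_n>0$ and $s_n,\beta_v\ge0$, and *constant* if $S_n(x)=k_n$. For affine costs with rational data, $\ell$ denotes the binary encoding length of $\Gamma$.

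**Remark 2.3.** The completeness theorem of [5] requires the map $x\mapsto(\mu_n(x_n,X_v))_n$ to be monotone. For two firms that pay only a common tariff $\rho$, its Jacobian is $\rho'(I+\mathbf 1\mathbf 1^\top)+\rho''x\mathbf 1^\top$. This is not positive semidefinite if $x_1\ne x_2$ and $\rho'/\rho''$ is small enough. That happens at the start of the parabolic piece of the tariff in [5, Equation (11)], which satisfies Assumption 2.2.

Our approach rests on the fact that a firm's influence on a price depends only on the *number* of unconstrained rivals. Once these numbers are fixed, sorting recovers the identities of the constrained firms. The sorting can be built into a system of equations with at most one solution.

## 3. Analysis of the Lower Level

We describe firm $n$ by its *threshold* $y_n:=c_n+x_n$ and set
$$G_y(p):=p+\sum_n\min\{p,y_n\},\qquad u_t:=|\{n:y_n>P_t\}|,\qquad\bar u_t:=|\{n:y_n\ge P_t\}| .$$
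We abbreviate $a_t:=1/(1+u_t)$. Firm $n$ is *constrained* in scenario $t$ if $y_n\le P_t$. An equality $y_n=P_t$ is called a *tie*. The right and left derivatives of $\pi_n$ with respect to $x_n$ are $D_n^+$ and $D_n^-$, and we write $D_n$ if they agree. The first lemma restates formulas of [5] in this notation.

**Lemma 3.1.** *The price $P_t$ is the unique solution of*
$$G_y(P_t)=\Theta_t. \tag{1}$$
*We have $P_1<\dots<P_T$ and $P_t\ge\Theta_t/(N+1)>c_n$. Moreover,*
$$D_n^+=\sum_{t:P_t>y_n}w_t\Big(P_t-c_n-\frac{x_n}{1+\bar u_t}\Big)-\mu_n,\qquad D_n^-=\sum_{t:P_t\ge y_n}w_t\Big(P_t-c_n-\frac{x_n}{1+u_t}\Big)-\mu_n. \tag{2}$$

*Proof.* The function $G_y$ has slope at least $1$, and $G_y(p)\le(N+1)p$. So (1) has a unique solution, which has the stated properties. The quantities $\min\{P_t,y_n\}-c_n$ clear the market at this price and satisfy the Cournot optimality conditions.

If $y_n<P_t$, a small increase of $y_n$ raises $G_y$ near $P_t$ by the same amount, and the left slope of $G_y$ at $P_t$ is $1+\bar u_t$. If $y_n\le P_t$, a decrease of $y_n$ lowers $G_y$ on $[P_t,\infty)$ by the same amount, and the right slope is $1+u_t$. In the remaining cases, scenario $t$ is unaffected. This gives (2). ∎

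For $y_n\le P_t$ and $0<a\le1$, we have
$$\max\{P_t-y_n,\ (1-a)(P_t-c_n)\}\le P_t-c_n-ax_n\le P_t-c_n. \tag{3}$$
In particular, all summands in (2) are nonnegative.

**Lemma 3.2.** *Fix the rivals of firm $n$ and let $G_{-n}(p):=p+\sum_{l\ne n}\min\{p,y_l\}$. Let $P_t^\infty$ solve $G_{-n}(p)+p=\Theta_t$. The numbers $P_t^\infty$ and $\Theta_t-G_{-n}(y_l)$, for all $t$ and $l\ne n$, divide $[c_n,P_T^\infty]$ into at most $NT$ intervals on which $y_n\mapsto\pi_n$ is concave. Beyond $P_T^\infty$, this function is strictly decreasing.*

*Proof.* For $y_n\ge P_t^\infty$, we have $P_t=P_t^\infty$. For $y_n<P_t^\infty$, we have $P_t=G_{-n}^{-1}(\Theta_t-y_n)>y_n$. On each interval, the profit from every scenario is therefore constant or a concave quadratic. The capacity cost is convex and strictly increasing. ∎

Thus best responses exist, and at most $N^2T$ univariate concave maximizations decide whether $x$ is a Nash equilibrium. For affine costs the pieces are quadratic, so the test takes polynomial time on rational input.

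## 4. Analysis of the Upper Level

Let $x$ be a Nash equilibrium. Then $D_n^+\le0$, and $D_n^-\ge0$ if $x_n>0$. By (2), this excludes $y_n>P_T$. Since $\bar u_t\ge u_t$, it also gives
$$\sum_{t:P_t>y_n}w_t(P_t-c_n-a_tx_n)\le\mu_n(x_n,X_v), \tag{4}$$
$$\sum_{t:P_t\ge y_n}w_t(P_t-c_n-a_tx_n)\ge\mu_n(x_n,X_v)\quad\text{if }x_n>0. \tag{5}$$
Put $\tau_n:=0$ if $x_n=0$, and $\tau_n:=\min\{t:y_n\le P_t\}$ otherwise. Let $\delta$ be the last scenario with a tie, or $0$ if there is none.

**Lemma 4.1** ([5, Theorem 4.2]). *In a Nash equilibrium, $1\le\tau_n\le\delta$ implies $y_n=P_{\tau_n}$.*

Indeed, if $x_n>0$ and $y_n<P_{\tau_n}$, then $D_n^+\le0\le D_n^-$ forces $\bar u_t=u_t$ for all $t\ge\tau_n$.

We next express the thresholds through aggregates. Define
$$R_t:=\sum_{s\ge t}w_sP_s,\qquad W_t:=\sum_{s\ge t}w_s,\qquad A_t:=\sum_{s\ge t}w_sa_s,$$
$$\eta_{n,t}(R,X):=c_n+\min\{\xi\ge0:\ R-W_tc_n-A_t\xi-\mu_n(\xi,X)\le0\}.$$
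The function $\eta_{n,t}$ is nondecreasing in $R$ and nonincreasing in $X$.

**Lemma 4.2.** *In a Nash equilibrium, every $n\in\mathcal N_v$ has the following properties, where $\eta_{n,t}=\eta_{n,t}(R_t,X_v)$ and $P_0:=-\infty$.*

*(a) Its threshold is*
$$y_n=\max_{1\le t\le T}\min\{P_t,\eta_{n,t}\}. \tag{6}$$

*(b) We have $x_n=0$ if and only if $W_1c_n+\kappa_n(0)\ge R_1-\rho_v(X_v)$.*

*(c) Let $x_n>0$ and $t>\delta$. If $\tau_n>t$, then $\eta_{n,t}>P_t$. If $\tau_n=t$, then $\eta_{n,t}=y_n\in(P_{t-1},P_t)$. If $\tau_n<t$, then $\eta_{n,t}\le P_{t-1}$.*

A *profile* consists of integers $\nu_{v,t}\ge0$, $0\le t\le T$, with $\sum_t\nu_{v,t}=N_v$, together with an index $\delta\in\{0\}\cup\{t\ge1:\sum_v\nu_{v,t}>0\}$. The profile of an equilibrium is given by $\nu_{v,t}=|\{n\in\mathcal N_v:\tau_n=t\}|$ and its $\delta$. The number of profiles is at most
$$\mathcal K:=(\min\{N,T\}+1)\prod_{v=1}^V\binom{N_v+T}{T}.$$

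A profile determines $u_{v,t}:=\sum_{s>t}\nu_{v,s}$ and $u_t:=\sum_vu_{v,t}$, and hence the functions $\eta_{n,t}$. Let $Z_v$ consist of the $\nu_{v,0}$ firms of $\mathcal N_v$ with the largest values of $W_1c_n+\kappa_n(0)$, with equal values ordered arbitrarily. For unknowns $P\in\mathbb R^T$ and $X\in\mathbb R^V$, define:

- $f_{v,0}:=\sum_{n\in Z_v}c_n$;
- $f_{v,t}:=\nu_{v,t}P_t$ for $1\le t\le\delta$;
- for $t>\delta$, sort the numbers $\eta_{n,t}(R_t,X_v)$, $n\in\mathcal N_v\setminus Z_v$, in nonincreasing order, and let $f_{v,t}$ be the sum of those in positions $u_{v,t}+1,\dots,u_{v,t-1}$.

For $t>\delta$, the function $f_{v,t}$ is nondecreasing in $R_t$ and nonincreasing in $X_v$, because order statistics are monotone. The system associated with the profile is
$$(1+u_t)P_t+\sum_{s=0}^t\sum_vf_{v,s}=\Theta_t,\qquad t=1,\dots,T, \tag{7}$$
$$X_v+\sum_{n\in\mathcal N_v}c_n=\sum_{t=0}^Tf_{v,t},\qquad v=1,\dots,V. \tag{8}$$

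**Lemma 4.3.** *The prices and nodal capacities of a Nash equilibrium solve (7)–(8) for its profile. For every profile, (7)–(8) has at most one solution.*

**Theorem 4.4.** *Let Assumptions 2.1 and 2.2 hold.*

*(a) Distinct Nash equilibria have distinct profiles. Hence there are at most $\mathcal K$ of them.*

*(b) If $V=1$, there are at most $B(N,T):=\binom{N+T-2}{T-1}$ Nash equilibria.*

Since $\binom{N_v+T}{T}\le(T+1)^{N_v}$, the bound $\mathcal K$ never exceeds that of [5]. The proofs are in Appendix A.

## 5. Derivation of the Algorithm and Proof of Correctness

**Algorithm 1.** For every profile, do the following.

1. Solve (7)–(8). If there is no solution, go to the next profile.
2. Compute $y$ from (6) and set $x_n:=y_n-c_n$.
3. If $x\ge0$ and the test of Lemma 3.2 finds no profitable deviation, add $x$ to the output set.

For nonlinear costs we assume, as in [5], that the equations and the univariate concave problems are solved exactly. For affine costs, the following running times count bit operations and need no such convention.

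**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 hold.*

*(a) Algorithm 1 returns exactly the set of Nash equilibria. It solves at most $\mathcal K$ systems and at most $N^2T\mathcal K$ univariate concave problems.*

*(b) For affine costs and rational data, it runs in time $\mathcal K\cdot\operatorname{poly}(\ell)$, and every equilibrium is rational of length $\operatorname{poly}(\ell)$. For $V=1$, the time is $B(N,T)\operatorname{poly}(\ell)\le2^{N+T}\operatorname{poly}(\ell)$.*

*(c) For affine costs, rational data, and fixed $T$, all Nash equilibria can be computed in polynomial time, whatever the number of nodes.*

Part (a) follows from the preceding lemmas. By Lemmas 4.2(a) and 4.3, each equilibrium is the candidate produced by its own profile. By Lemma 3.2, Step 3 accepts precisely the equilibria. Parts (b) and (c) are proved in Appendix B.

## 6. Worst-Case Examples

### 6.1. The number of equilibria

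Let $E(N,T)$ be the largest number of Nash equilibria of a game with at most $N$ firms and at most $T$ scenarios that satisfies Assumptions 2.1 and 2.2 with $V=1$.

**Theorem 6.1.** *Let $r,K,L\ge1$ be integers with $\min\{K,L\}=1$. There is a game with private affine costs, $r(K+2)$ firms, and $rL+1$ scenarios that satisfies Assumption 2.1 and has at least $(KL+1)^r$ Nash equilibria. Consequently:*

*(a) For every fixed $T\ge2$, the number $E(N,T)$ is of exact order $N^{T-1}$ as $N\to\infty$.*

*(b) For all $N\ge3$ and $T\ge2$, we have $B(N,T)^{1/25}\le E(N,T)\le B(N,T)$.*

### 6.2. Deciding existence

**Theorem 6.2.** *Given integers $d_1,\dots,d_r\ge0$ and $d_0$, one can construct in polynomial time a game with the following properties. It has rational data, constant costs, $9r+22$ firms, and $4r+3$ scenarios, and it satisfies Assumption 2.1. Its number of Nash equilibria equals the number of $\epsilon\in\{\pm1\}^r$ with $\sum_j\epsilon_jd_j=d_0$.*

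Both theorems are proved in Appendix C. Taking $d_0=\dots=d_r=0$ gives $2^r$ equilibria with constant costs.

**Corollary 6.3.** *For games with affine costs and rational data that satisfy Assumption 2.1, deciding whether a Nash equilibrium exists is NP-complete, and counting the equilibria is #P-complete. Under ETH, existence cannot be decided in time $2^{o(N+T)}\operatorname{poly}(\ell)$. All three statements remain true for constant costs.*

*Proof.* Membership in NP and #P follows from Theorem 5.1(b) and Lemma 3.2. Subset Sum with target $d$ is the case $d_0=2d-\sum_{j\ge1}d_j$ of Theorem 6.2. The reduction in [3, Section 34.5.5] maps a 3-SAT formula with $n$ variables and $m$ clauses to a Subset Sum instance with $2n+2m$ numbers and the same number of solutions. Counting the solutions of 3-SAT is #P-complete; see [15]. Under ETH, 3-SAT cannot be decided in time $2^{o(n+m)}$ [8]. ∎

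## 7. Conclusion

With nodal capacity costs, the equilibria of the peak-load-pricing game can be enumerated through counts of constrained firms, and monotonicity of the marginal cost map is not needed. For affine costs, the problem is polynomial when the number of scenarios is fixed and NP-hard otherwise.

Several questions remain open. We have kept the assumption that no firm is priced out, and we have not determined $E(N,T)$ exactly. Our reduction uses exponentially large numbers, so it leaves room for pseudo-polynomial algorithms and for efficient computation of approximate equilibria.

## Appendix A. Auxiliary Results for Section 4

*Proof of Lemma 4.2.* The function
$$g_t(\xi):=\sum_{s\ge t}w_s(P_s-c_n-a_s\xi)-\mu_n(\xi,X_v)$$
is strictly decreasing, and $\eta_{n,t}-c_n$ is the least $\xi\ge0$ with $g_t(\xi)\le0$. We make three observations.

(i) If $y_n<P_t$, then (4) and (3) give $g_t(x_n)\le0$. Hence $\eta_{n,t}\le y_n$.

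(ii) If $t=\tau_n\ge1$, then (5) gives $g_t(x_n)\ge0$. Hence $\eta_{n,t}\ge y_n$.

(iii) If $1\le t<\tau_n$, then $g_t(P_t-c_n)\ge g_{\tau_n}(P_t-c_n)>g_{\tau_n}(x_n)\ge0$. Hence $\eta_{n,t}>P_t$.

By (i), each term in (6) is at most $y_n$. Equality holds for $t=\tau_n$ if $x_n>0$, by (ii), and for every $t$ if $x_n=0$. This proves (a). Part (c) follows from (i)–(iii), since there is no tie in a scenario $t>\delta$.

The inequality in (b) reads $g_1(0)\le0$. If $x_n=0$, this is (4). If $x_n>0$, then $g_1(0)\ge g_{\tau_n}(0)>g_{\tau_n}(x_n)\ge0$. ∎

*Proof of Lemma 4.3.* In an equilibrium, $f_{v,t}$ is the sum of the thresholds of the firms $n\in\mathcal N_v$ with $\tau_n=t$. This follows from Lemma 4.2(b) for $t=0$, from Lemma 4.1 for $1\le t\le\delta$, and from Lemma 4.2(c) for $t>\delta$. So (7) is (1), and (8) is the definition of $X_v$.

Now let $\Delta$ denote the difference between two solutions, with $\Delta P_0:=0$ and $\Delta R_{T+1}:=0$. The equations (7) with $t\le\delta$ form a triangular linear system with positive diagonal. Thus $\Delta P_t=0$ and $\Delta f_{v,t}=0$ for $t\le\delta$. Put
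$$\mathcal T:=\{t>\delta:\Delta R_t>0\},\qquad\mathcal V:=\{v:\Delta X_v>0\}.$$
By monotonicity, $\Delta f_{v,t}\ge0$ if $t\in\mathcal T$ and $v\notin\mathcal V$. Likewise, $\Delta f_{v,t}\le0$ if $t\notin\mathcal T$ and $v\in\mathcal V$. With (8), we obtain
$$\sum_{t\in\mathcal T}\sum_v\Delta f_{v,t}\ \ge\ \sum_{t\in\mathcal T}\sum_{v\in\mathcal V}\Delta f_{v,t}\ \ge\ \sum_{v\in\mathcal V}\Delta X_v\ \ge\ 0. \tag{9}$$

Let $\{i,\dots,j\}$ be a maximal interval in $\mathcal T$. From $w_t\Delta P_t=\Delta R_t-\Delta R_{t+1}$ we get $\Delta P_j>0$. We also get $\Delta P_{i-1}<0$, unless $i-1=\delta$, in which case $\Delta P_{i-1}=0$. By (7),
$$\sum_{t=i}^j\sum_v\Delta f_{v,t}=(1+u_{i-1})\Delta P_{i-1}-(1+u_j)\Delta P_j<0.$$
Summing over the maximal intervals contradicts (9), unless $\mathcal T=\emptyset$. Then (9) gives $\mathcal V=\emptyset$. Exchanging the two solutions shows that $\Delta X=0$ and $\Delta R_t=0$ for all $t>\delta$. Hence $\Delta P=0$. ∎

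*Proof of Theorem 4.4.* Part (a) follows from Lemma 4.3 and (6).

For (b), note that $u_T=0$. The sequence $(\min\{u_t,N-1\})_{t<T}$ is nonincreasing, so there are $B(N,T)$ possibilities for it. Let $x$ and $x'$ be equilibria with the same sequence and with total capacities $X\le X'$. Then $P_T=\theta_T-X\ge P_T'$. We show $y\ge y'$, which together with $X\le X'$ implies $x=x'$.

Otherwise, among the firms with $y_n<y_n'$, choose one with maximal $y_n'$. Consider a scenario with $P_t'\ge y_n'$. Every firm $l$ with $y_l'>P_t'$ has $y_l\ge y_l'$. Therefore
$$\Theta_T-G_y(P_t')=P_T-P_t'+\sum_l(y_l-P_t')^+\ge P_T'-P_t'+\sum_l(y_l'-P_t')^+=\Theta_T-\Theta_t .$$
It follows that $P_t\ge P_t'>y_n$. Firm $n$ is constrained in scenario $t$ in both equilibria, so $u_t,u_t'\le N-1$ and $a_t=a_t'$. These scenarios include $T$. Now (5) for $x'$, (3), and (4) for $x$ give
$$\mu_n(x_n',X')\le\sum_{t:P_t'\ge y_n'}w_t(P_t'-c_n-a_tx_n')<\sum_{t:P_t>y_n}w_t(P_t-c_n-a_tx_n)\le\mu_n(x_n,X).$$
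This is impossible, since $\mu_n$ is nondecreasing in both arguments. ∎

## Appendix B. Auxiliary Results for Section 5

For affine costs, we have
$$\eta_{n,t}=\max\{c_n,\tilde\eta_{n,t}\},\qquad\tilde\eta_{n,t}:=c_n+\frac{R_t-\beta_vX_v-W_tc_n-k_n}{A_t+2s_n+\beta_v}.$$

*Proof of Theorem 5.1(b).* Fix a profile and solve the triangular part $t\le\delta$ of (7). Put $F_v:=\sum_{t\le\delta}f_{v,t}$ and $C_v:=\sum_{n\in\mathcal N_v}c_n$.

For $t>\delta$, we have $f_{v,t}=\varphi_{v,t}(R_t-\beta_vX_v)$. The function $\varphi_{v,t}$ is continuous, nondecreasing, and piecewise affine. It has $O(N^2)$ pieces, which can be computed in polynomial time. Let $\Phi_{v,t}$ be a primitive, and consider
$$\begin{aligned}\Psi:={}&\sum_{t>\delta}w_t\Big(\frac{1+u_t}{2}P_t^2+\Big(\sum_vF_v-\Theta_t\Big)P_t\Big)+\sum_v\beta_v\Big(\frac12X_v^2+(C_v-F_v)X_v\Big)\\&+\sum_v\sum_{t>\delta}\Phi_{v,t}(R_t-\beta_vX_v).\end{aligned}$$
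This is a strongly convex function of the $P_t$ with $t>\delta$ and the $X_v$ with $\beta_v>0$. Its partial derivatives are $w_t$ times the residual of (7) and $\beta_v$ times the residual of (8). So we minimize $\Psi$ and read off the remaining $X_v$ from (8).

Splitting the argument of each $\Phi_{v,t}$ into one increment per piece gives a convex quadratic program of polynomial size. Rational convex quadratic programs can be solved exactly in polynomial time [9]. Steps 2 and 3 are polynomial as well. Finally, for $V=1$ the ratio $\mathcal K/B(N,T)$ is polynomially bounded. ∎

*Proof of Theorem 5.1(c).* It suffices to list, in polynomial time, a set of profiles that includes those of all equilibria. We use the fact that $m$ affine functions on $\mathbb R^d$, with $d$ fixed, realize $O(m^d)$ sign vectors, and that these can be listed in polynomial time [4].

Fix one of the at most $(N+1)^T$ sequences $(u_t)$. Then (6) defines a continuous function $Y_n(P,X_v)$ that is nonincreasing in $X_v$. Hence, for every $P$, the equation
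$$X_v=\sum_{n\in\mathcal N_v}\big(Y_n(P,X_v)-c_n\big) \tag{10}$$
has a unique solution $X_v(P)$.

For each $n\in\mathcal N_v$, form the pairwise differences of the $2T+1$ affine functions $c_n$, $P_t$, $\tilde\eta_{n,t}$ of $(P,X_v)$. Let $\mathcal D_v$ be the collection of these differences. It has $O(N_v^{T+1})$ sign vectors $\omega$. Given $\omega$, each $Y_n$ equals a fixed one of its $2T+1$ functions. So (10) becomes a linear equation, whose unique solution $X_v^\omega(P)$ is affine in $P$.

The point $(P,X_v(P))$ has sign vector $\omega$ if and only if $(P,X_v^\omega(P))$ does. Consider the $O(N^{T+2})$ affine functions $P\mapsto d(P,X_v^\omega(P))$, for all $v$, all $\omega$, and all $d\in\mathcal D_v$. Their signs determine the sign vector at every node. If $P$ belongs to an equilibrium with the chosen $(u_t)$, they therefore determine all comparisons of $y_n$ with $c_n$ and with the prices, and hence the profile. Listing these signs over $P\in\mathbb R^T$ completes the proof. ∎

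## Appendix C. Auxiliary Results for Section 6

Adding a common constant to all $c_n$ and $\theta_t$ changes neither the payoffs nor Assumption 2.1. We may therefore use negative $c_n$, and we specify $\Theta_t$ instead of $\theta_t$. Both constructions depend on an integer $M$. Asymptotic notation refers to $M\to\infty$ with all other parameters fixed, and all claims are made for sufficiently large $M$.

**Lemma C.1.** *(a) Suppose that affine maps converge uniformly near $z^*$ to an invertible affine map that vanishes at $z^*$. Then they eventually have zeros $z^M\to z^*$.*

*(b) Let $F_M$ be continuous univariate functions that attain their maxima, with all maximizers in a fixed compact interval $J\ni z^*$. Suppose that $F_M$ converges uniformly on $J$ to a function whose only maximizer on $J$ is $z^*$. If $F_M$ is concave on a fixed neighborhood of $z^*$ and has a stationary point $z^M\to z^*$, then $z^M$ is eventually a global maximizer.*

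*Proof.* In (a), the coefficients converge. In (b), the maximizers converge to $z^*$. They thus eventually lie in the neighborhood on which $z^M$ is optimal. ∎

In our applications, $F_M$ is a rescaled payoff minus a constant. Uniform convergence follows because the derivatives converge boundedly and almost everywhere on compact intervals.

### C.1. Proof of Theorem 6.1

**The game.** Put $H:=M^{r+1}$, $\Lambda:=M^{r+2}$, and $c_n:=-\Lambda$ for all firms. Block $j=1,\dots,r$ contains two *drivers* with reference threshold $\bar y_n:=(2j-1)H$ and $K$ *markers* with $\bar y_n:=2jH$. For these firms, write $y_n=\bar y_n+M^jz_n$. The block also has a set $\mathcal T_j$ of $L$ scenarios with
$$w_t:=M^{-j},\qquad\Theta_t:=G_{\bar y}(2jH)+M^j\vartheta_t .$$
The last scenario has $w_T:=1/\Lambda$ and $\Theta_T:=\Lambda^3$.

The marginal capacity cost of firm $n$ in block $j$ is $\Lambda^2+\lambda_n(z_n-\zeta_n)$. Drivers have $\lambda_n:=\Lambda M^{-j}$ and $\zeta_n:=-L$. Markers have $\lambda_n:=\Lambda$. The constants $\vartheta_t$ and the markers' $\zeta_n$ are chosen below, independently of $M$. The marginal cost has the form $k_n+2s_nx_n$ with $s_n>0$ and $k_n=\Lambda^2(1-o(1))>0$. Assumption 2.1 holds because $\Theta_1>0$.

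Let $U_j$ be the number of firms in later blocks, and let $Y$ be the sum of the two drivers' $z_n$. For bounded $z$ and $t\in\mathcal T_j$, equation (1) gives $P_t=2jH+M^j(p_t+o(1))$, where
$$(1+U_j)p_t+\sum_{n\text{ marker of block }j}\min\{p_t,z_n\}=\vartheta_t-Y .$$
A constrained firm has $P_t-c_n-ax_n=\Lambda(1-a+o(1))$ for $t<T$. Scenario $T$ contributes $\Lambda^2+o(1)$ to (2). So, in the absence of ties,
$$\frac{D_n}{\lambda_n}=-\sum_{t\in\mathcal T_j}a_t-z_n+o(1)\ \text{ for drivers},\qquad\frac{D_n}{\lambda_n}=\zeta_n-z_n+o(1)\ \text{ for markers}. \tag{11}$$

**Choice of the constants.** Fix a block and define
$$g(p):=(1+U_j)p+\sum_{n\text{ marker}}\min\{p,\zeta_n\},\qquad\psi(Y):=\sum_{t\in\mathcal T_j}g^{-1}(\vartheta_t-Y).$$
The function $\psi$ is convex and piecewise affine, with kinks at $\vartheta_t-g(\zeta_n)$. If the kinks are distinct, its slopes $\alpha_0<\dots<\alpha_{KL}$ are
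$$\alpha_i=-\frac1{1+U_j+i}\quad(L=1),\qquad\alpha_i=-\frac{L-i}{1+U_j}-\frac{i}{2+U_j}\quad(K=1).$$
We place the kinks at the points $\alpha_{i-1}+\alpha_i$. For $K=1$, take $\zeta_n=0$ and let the $\vartheta_t$ be these points. For $L=1$, take $\vartheta_t=0$ and determine $\zeta_1<\dots<\zeta_K$ recursively from
$$g(\zeta_1)=(1+U_j+K)\zeta_1,\qquad g(\zeta_{l+1})-g(\zeta_l)=(1+U_j+K-l)(\zeta_{l+1}-\zeta_l).$$
Up to an additive constant, we then have $\psi(Y)=\max_l(\alpha_lY-\alpha_l^2)$.

**The equilibria.** Choose an index $i\in\{0,\dots,KL\}$ for each block. Put $z_n^*:=\alpha_i$ for its drivers and $z_n^*:=\zeta_n$ for its markers. The point $Y=2\alpha_i$ is not a kink, so there are no ties in a fixed neighborhood of $z^*$. There, the functions $D_n/\lambda_n$ are affine and converge to $z_n^*-z_n$ by (11). Lemma C.1(a) yields a stationary point $z^M\to z^*$.

Fix the rivals of a firm $n$ of block $j$ at $z^M$. For $z_n\ge0$, the firm is unconstrained in the scenarios of earlier blocks. By (3), the other scenarios $t<T$ contribute $O(\lambda_n)$ to (2), and scenario $T$ contributes at most $\Lambda^2+O(1)$. Thus $D_n^\pm\le\lambda_n(O(1)-z_n)$. For $z_n\le0$, scenario $T$ alone contributes at least $\Lambda^2-O(1)$, so $D_n^\pm\ge\lambda_n(-O(1)-z_n)$. All best responses therefore lie in a fixed compact interval.

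By (11), the limit payoff of a marker is $-(z_n-\zeta_n)^2/2$. That of a driver is, up to a constant,
$$\psi(z_n+\alpha_i)-\frac{z_n^2}{2}=\frac{\alpha_i^2}{2}-\frac12\min_l\big[(z_n-\alpha_l)^2+(\alpha_i-\alpha_l)^2\big].$$
Both have the unique maximizer $z_n^*$. By Lemma C.1(b), $z^M$ is a Nash equilibrium. The $(KL+1)^r$ choices of indices have distinct limits.

**Consequences.** The upper bounds are Theorem 4.4(b). For (a), take $r=T-1$, $L=1$, and $K=\lfloor N/r\rfloor-2$.

For (b), let $m:=\min\{N,T\}$ and $r:=\min\{\lfloor N/3\rfloor,T-1\}$, so that $m/5\le r\le m$. The two cases of the construction give $E(N,T)\ge q^r$, where
$$q:=\max\{\lfloor N/r\rfloor-1,\ \lceil T/r\rceil\}\ge\max\{2,\ N/(2r),\ T/r\}.$$
Hence $B(N,T)\le\binom{N+T}{m}\le(e(N+T)/m)^m\le(3eq)^{5r}\le q^{25r}$. ∎

### C.2. Proof of Theorem 6.2

The game has $r$ blocks, each with two possible states $\epsilon_j$. The marginal profit of one additional firm depends strongly on $\sum_j\epsilon_jd_j-d_0$. Unless this number vanishes, that firm is pushed into a tie, which Lemma 4.1 rules out.

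**The game.** Put
$$\sigma_j:=M^{2j},\quad h_j:=M^{2j+1},\quad\Lambda:=M^{2r+3},\quad\Omega_j:=\Lambda^{2(r+1-j)},\quad\lambda_j:=\Lambda\Omega_j .$$
The firms are firm 1, firm 2, blocks $\mathcal B_1,\dots,\mathcal B_r$ of nine firms each, and twenty *top firms*. Firm 1 and the top firms have $c_n:=-1$, and $c_2:=-\Omega_0^2$. Let $U_j:=9(r-j)+20$ be the number of firms after $\mathcal B_j$, and let $\gamma_j:=1+5/U_j\le5/4$. Block $\mathcal B_j$ consists of

- three *markers* $i=1,2,3$, with $\bar y_n:=2ih_j$ and $c_n:=-1$;
- three *lower drivers*, with $\bar y_n:=3h_j$ and $c_n:=-\gamma_j\Lambda$;
- three *upper drivers*, with $\bar y_n:=5h_j$ and $c_n:=-\Lambda$.

In increasing order, the scenarios are $1$, $2$, $(1,1),\dots,(1,4),\dots,(r,1),\dots,(r,4)$, and $T$. Set
$$g_{j,i}:=U_j+13-4i,\qquad(\omega_{j,1},\omega_{j,2},\omega_{j,3}):=(\Omega_j+d_j,\ 2\Omega_j,\ \Omega_j).$$
The table gives the data of the scenarios, together with reference values $\bar a_t$.

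| $t$ | $\Theta_t$ | $w_t$ | $\bar a_t$ |
|---|---|---|---|
| $1$ | $0$ | $\Omega_0^4$ | $1/N$ |
| $2$ | $2N$ | $\Omega_0$ | $1/(N-1)$ |
| $(j,i)$, $i\le3$ | $2ih_j(1+U_j)+\sum_{n\in\mathcal B_j}\min\{2ih_j,\bar y_n\}$ | $2g_{j,i}(g_{j,i}+1)\omega_{j,i}$ | $\frac12\big(\frac1{g_{j,i}}+\frac1{g_{j,i}+1}\big)$ |
| $(j,4)$ | $7(N+1)h_j$ | $(1+U_j)\lambda_j/\sigma_j$ | $1/(1+U_j)$ |
| $T$ | $2(N+1)\Lambda$ | $1$ | $1$ |

The unit costs are $k_1:=w_1$, $k_n:=\Theta_T-21\Lambda$ for the top firms, and
$$k_2:=2w_2+\Omega_0^2\Big(\sum_{t\ge2}w_t(1-\bar a_t)-d_0\Big),$$
$$k_n:=\frac{\lambda_j}{\sigma_j}\Big(\Theta_{(j,4)}-\sum_{l\in\mathcal B_j}\bar y_l-\bar y_n+U_j|c_n|\Big)+|c_n|\sum_{i\le3:\ 2ih_j>\bar y_n}w_{(j,i)}(1-\bar a_{(j,i)}),\qquad n\in\mathcal B_j .$$
We have $k_2\sim\frac{N-2}{N-1}\Omega_0^3$, and $\lambda_j\le k_n=o(\Omega_{j-1})$ for $n\in\mathcal B_j$. So all unit costs are positive. Assumption 2.1 holds, and always $P_t\ge0$ and $P_t-c_n\ge1$.

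Write $(0,4)$ for scenario $2$. We assign to the firms a *floor* and a *ceiling* scenario:

- firm 1 has no floor and has ceiling $1$;
- firm 2 has floor $1$ and ceiling $2$;
- the firms of $\mathcal B_j$ have floor $(j-1,4)$ and ceiling $(j,4)$;
- the top firms have floor $(r,4)$ and ceiling $T$.

Call $y$ *confined* if every threshold lies strictly above its floor price and strictly below its ceiling price. The scales were chosen so that
$$k_n=o(w_{\text{floor of }n}),\qquad\sum_{t>(j,4)}w_t=o(\Omega_j/\Lambda)\quad(0\le j\le r). \tag{12}$$
If $y_n\ge0$ for all $n\ne1$, then (1) and $y_1\ge-1$ give
$$\Theta_t/(N+1)\le P_t\le\Theta_t+1. \tag{13}$$
Under (13), the bounds (3) and (12) show that the scenarios after the ceiling of $n$ contribute $o(k_n)$ to (2). For $n\in\mathcal B_j$, they contribute $o(\lambda_j)$.

**Step 1: Every equilibrium is confined and has no ties.** If $u_{T-1}=0$, then $P_T-P_{T-1}=\Theta_T-\Theta_{T-1}$. By (3), a top firm would have $D_n^+\ge21\Lambda-\Theta_{T-1}>0$. Hence $u_t\ge1$ for all $t<T$.

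By (3) and (12), a firm below its floor price would have $D_n^+\ge w_{\text{floor}}/2-k_n>0$. So no firm is below its floor price, and (13) holds. A firm above its ceiling price would have $D_n^-=o(k_n)-k_n<0$, which is also impossible.

It follows that $P_1=-y_1/N$ and $y_1\in[-1,0]$. At $y_1=-1$, we would have $D_1^+/w_1=1/N+o(1)$. At $y_1=0$, we would have $D_1^-/w_1\le-1/N+o(1)$. Thus $x_1>0$ and $y_1<P_1$. Lemma 4.1 now gives $\delta=0$.

**Step 2: Marginal profits at confined points.** We use the coordinates $z_1:=y_1$ and $z_2:=y_2$, $z_n:=(y_n-\bar y_n)/\sigma_j$ in $\mathcal B_j$, and $z_n:=y_n/\Lambda$ for the top firms. Let $\Sigma_j:=\sum_{n\in\mathcal B_j}z_n$.

Let $y$ be confined. By (13), the firms before $\mathcal B_j$ have thresholds $o(\sigma_j)$, and those after it have thresholds above $7h_j$. Moreover,
$$(1+U_j)P_{(j,4)}=\Theta_{(j,4)}-\sum_{l\in\mathcal B_j}y_l+o(\sigma_j).$$
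The scenarios $(j,i)$ with $i\le3$ contribute $O(\lambda_j)$ to (2) for $n\in\mathcal B_j$. Substituting the unit costs gives, uniformly in confined $y$,
$$\frac{D_n^\pm}{\lambda_j}=-\Sigma_j-z_n+O(1)\qquad(n\in\mathcal B_j), \tag{14}$$
$$\frac{D_1}{w_1}=-\frac{2z_1+1}{N}+o(1),\qquad\frac{D_n}{\Lambda}=21-\sum_{l\text{ top}}z_l-z_n+o(1)\quad(n\text{ top}). \tag{15}$$
If there are ties, (15) holds for both one-sided derivatives.

Suppose in addition that $z$ is bounded. For $i\le3$ we have $G_y(2ih_j)=\Theta_{(j,i)}+O(\sigma_j)$, so $P_{(j,i)}=2ih_j+O(\sigma_j)$. The only possible ties are therefore between marker $i$ of $\mathcal B_j$ and scenario $(j,i)$. If $n$ is this marker, then
$$\frac{\Theta_{(j,i)}-G_y(y_n)}{\sigma_j}=\zeta_{j,i}(z)+o(1),\qquad\zeta_{j,i}(z):=-(1+g_{j,i})z_n-\sum_{l\in\mathcal B_j:\ \bar y_l<2ih_j}z_l. \tag{16}$$
Assume that there is no tie, and let $\chi_{j,i}\in\{\pm1\}$ be the sign of the left-hand side. The marker is constrained in $(j,i)$ exactly if $\chi_{j,i}=1$. In that case $a_{(j,i)}=1/g_{j,i}$, and otherwise $a_{(j,i)}=1/(g_{j,i}+1)$. Hence
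$$w_{(j,i)}\big(a_{(j,i)}-\bar a_{(j,i)}\big)=\omega_{j,i}\chi_{j,i}.$$
In all other scenarios, $a_t=\bar a_t$.

Now write $P_t-c_n-a_tx_n=P_t-a_ty_n+|c_n|(1-a_t)$ and use $\Omega_jh_j=o(\lambda_j)$. This sharpens (14) to
$$\frac{D_n}{\lambda_j}=e_n-\Sigma_j-z_n+o(1),\qquad e_n:=\begin{cases}0&\text{for markers},\\-\chi_{j,3}&\text{for upper drivers},\\-\gamma_j(\chi_{j,3}+2\chi_{j,2})&\text{for lower drivers}.\end{cases} \tag{17}$$
In the same way, $(N-1)P_2=2N-y_1-y_2$ and (12) give
$$\frac{D_2}{w_2}=\frac{2-z_1-2z_2}{N-1}+\Omega_0\Big(d_0-\sum_{j,i}\omega_{j,i}\chi_{j,i}\Big)+o(1). \tag{18}$$

**Step 3: Every equilibrium yields a solution.** By Step 1, all $D_n$ vanish in an equilibrium. By (13) and (14), $z$ is bounded. Fix a block and omit its index. Up to $o(1)$, equations (17) and (16) give
$$z_n=e_n-\Sigma,\qquad10\Sigma=-3\chi_3-3\gamma(\chi_3+2\chi_2),$$
$$\zeta_1=(U+10)\Sigma,\qquad\zeta_2=U\Sigma-3\chi_3,\qquad\zeta_3=U\Sigma .$$
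If $\chi_2=\chi_3$, then $\chi_3\zeta_3$ is negative and bounded away from $0$, contradicting (16). So $\chi_2=-\chi_3$. With $\epsilon:=\chi_3$, we obtain, again up to $o(1)$,
$$\Sigma=\frac{3\epsilon}{2U},\qquad(\zeta_1,\zeta_2,\zeta_3)=\frac{3\epsilon}{2}\Big(1+\frac{10}{U},\,-1,\,1\Big). \tag{19}$$
Thus $(\chi_{j,1},\chi_{j,2},\chi_{j,3})=\epsilon_j(1,-1,1)$ and $\sum_i\omega_{j,i}\chi_{j,i}=\epsilon_jd_j$.

In (18), the factor multiplying $\Omega_0$ is an integer and the other terms are bounded. Therefore $\sum_j\epsilon_jd_j=d_0$. The vector $\epsilon$ determines the profile, so by Theorem 4.4(a) it arises from at most one equilibrium.

**Step 4: Every solution yields an equilibrium.** Let $\sum_j\epsilon_jd_j=d_0$, and define $\chi$, $e_n$, and $\Sigma_j$ by the exact formulas of Step 3. Put $z_n^*:=e_n-\Sigma_j$ in $\mathcal B_j$. Put $z_1^*:=-1/2$, $z_2^*:=5/4$, and $z_n^*:=1$ for the top firms.

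By (13), (16), and (19), all points in a fixed neighborhood of $z^*$ are confined, have no ties, and have the signs $\chi$. The normalized marginal profits are affine there. By (15), (17), and (18), they converge to an invertible affine map that vanishes at $z^*$. Lemma C.1(a) gives a stationary point $z^M\to z^*$.

Fix the rivals of a firm $n$ at $z^M$, and use the notation of Lemma 3.2. Suppose that $y_n$ is below its floor price. Then $y_n<P^\infty_{\text{floor}}=o(\Lambda)$. Either a top firm other than $n$ is unconstrained in the floor scenario, or $P_{\text{floor}}-y_n\ge\Lambda/2$. In both cases, (3) gives $D_n^+\ge w_{\text{floor}}/2-k_n>0$. If $y_n$ is not below its floor price, then (13) holds, and $D_n^-<0$ above the ceiling price.

All best responses therefore lie in $I_n:=[P^\infty_{\text{floor}},P^\infty_{\text{ceiling}}]$, where the left endpoint is $-1$ for firm 1. By (13), the point $y$ remains confined as long as $y_n$ is in the interior of $I_n$.

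If $n$ belongs to no block, the numbers $\zeta_{j,i}$ do not change. So no tie occurs in the interior of $I_n$, the payoff is concave on $I_n$, and the stationary point is a best response.

If $n\in\mathcal B_j$, then (14) places all best responses in a fixed compact interval of values $s:=z_n-z_n^*$. By (17), the limit marginal profit is $-2s$ plus the change in $e_n$. For a marker, $e_n$ does not change. For a driver, each $\zeta_{j,i}$ whose sign enters $e_n$ changes by $-s$. By (19), no such sign changes for $|s|<3/2$, and at most one changes in either direction. The resulting change in $e_n$ is at most $4\gamma_j\le5$ in absolute value. The limit gain from deviating is thus at most
$$-s^2+5\big(|s|-\tfrac32\big)^+,$$
which is negative for $s\ne0$. Lemma C.1(b) shows that $z^M$ is a Nash equilibrium.

**Step 5: The size of $M$.** We have proved the claimed equality for all sufficiently large $M$. It remains to show that an $M$ of polynomial encoding length suffices.

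Call a rational function of $M$ *short* if it is a quotient of integer polynomials whose degrees and coefficient lengths are polynomial in the length of $(d_0,\dots,d_r)$. By Cauchy's root bound, such a function has constant sign for $M\ge2^{\operatorname{poly}}$. All data of the game are short, also after adding $2\Omega_0^2$ to the $c_n$ and $\theta_t$ to make them positive. In particular, the data are positive and the intercepts are correctly ordered from such a bound on.

For any such $M$, an equilibrium with given $(\tau,\delta)$ solves the linear system
$$x_n=0\ \ (\tau_n=0),\qquad y_n=P_{\tau_n}\ \ (1\le\tau_n\le\delta),\qquad D_n=0\ \ (\tau_n>\delta),$$
in which the prices are the affine functions determined by $\tau$. This system is nonsingular. The first two groups determine their unknowns recursively in $\tau_n$. The third group has the negative definite matrix $-\sum_tw_ta_t(\operatorname{diag}(\mathbf 1_t)+\mathbf 1_t\mathbf 1_t^\top)$, where $\mathbf 1_t$ indicates the firms with $\delta<\tau_n\le t$. By Cramer's rule, the solution is short.

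By Lemmas 3.1 and 3.2, finitely many comparisons decide whether this solution is an equilibrium with the given $(\tau,\delta)$. They involve thresholds, prices, breakpoints, vertices of the quadratic pieces, and payoffs at these points. Each of these is obtained from the data and the solution by a formula of bounded depth, using products, quotients, and sums of polynomially many terms. They are therefore short, with bounds that do not depend on $(\tau,\delta)$ or on the piece.

Hence the number of equilibria is constant for all $M\ge M_0$, where $\log_2M_0$ is a fixed polynomial in the input length. Taking $M=M_0$ completes the proof. ∎
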